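# Counterfactual heritability: identification by inbreeding

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual heritability compares an individual with a hypothetical twin who has different genes and exactly the same environment. It includes interactions with unobserved environmental factors, and in general it can only be bounded. We show that diploidy can identify it. If alleles act without dominance, the covariance of counterfactual relatives with relatedness $r$ equals the phenotypic variance continued to the negative inbreeding coefficient $r-1$. This holds under arbitrary epistasis and arbitrary gene-environment interaction. We characterize the hierarchical genetic architectures that permit identification. For polygenic traits with bounded interaction order and vanishing dominance variance, we find the sharp identified set. It is a single point whenever the variance is linear in inbreeding. In the infinitesimal model, the entire joint distribution of the counterfactual twins is identified, even if the scale of additivity is unknown. Finally, we determine the exact minimax rate of estimation from inbred individuals, uniformly over the number of loci.

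## 1 Introduction

How much of the variation in a trait is caused by genes? Lei, Shi, Cao and Zhao (2026) gave this question a model-free meaning. Let $Y(g)$ be the phenotype that an individual would have with genotype $g$. Let $G$ be the actual genotype and $G'$ that of a hypothetical relative. Their *counterfactual heritability* is

$$
\xi=\frac{\operatorname{Var}\{Y(G)-Y(G')\}}{2\operatorname{Var}\{Y(G)\}}=1-\operatorname{Cor}\{Y(G),Y(G')\}. \tag*{[1]}
$$

Unlike broad-sense heritability $H^2$, it counts gene-environment interaction. Lei et al. derived bounds on $\xi$, and attributed the gap between them to the impossibility of learning how strongly genes interact with unobserved factors.

Two obstacles stand in the way of using $\xi$. First, without covariates the upper bound is 1, and no model-free argument can improve it materially. Every observed distribution is compatible with mutually independent potential outcomes, and for an unrelated $G'$ these give $\xi\ge1-\max_gP(G=g)$. Second, the available route to point identification is comonotonicity (Gao and Zhao, 2024; Kawakami and Tian, 2026). This assumption sets $\xi$ equal to its lower bound, so it excludes the hidden interaction that one hoped to measure.

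In this article, we restrict how alleles combine and leave their interaction with the environment free. The idea is that a diploid individual already carries two haploid genomes through exactly the same environment. Inbreeding makes these genomes more alike. The resulting change in phenotypic variance reveals the mean square of the allelic effects, including effects that average to zero over environments. We turn this into an identification formula, a necessary and sufficient condition for identification, and sharp bounds for traits that satisfy the condition only approximately. We then treat joint distributions and estimation. No environmental factor needs to be measured.

Several ingredients are classical. Wright (1951) showed that inbreeding multiplies additive genetic variance by $1+F$. Cockerham (1954) and Kempthorne (1954) expanded covariances of relatives in powers of relatedness, and Cockerham (1984) treated epistasis under inbreeding. Gillespie and Turelli (1989) observed that additive gene-environment interaction makes heterozygous genotypes less variable. In statistics, the closest result is due to Hermann and Holzmann (2021): three support points per regressor identify the coefficient covariance matrix in a linear random coefficient model. This covers identification for exactly additive traits. With epistasis that matrix is generally not identified, although $\xi$ is. Variance heterogeneity has also been used to study unobserved interactions for single variants (Wang et al., 2019) and for one polygenic score (Sulc et al., 2020). Our target is the total over the genome.

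## 2 Identification of Counterfactual Heritability

### 2.1 Counterfactual relatives and the variance curve

Let $G\in\{0,1,2\}^d$ count alleles at $d$ loci. The potential outcomes are square integrable and independent of $(G,G')$; Section 3.2 relaxes this independence. We observe $G$ and $Y=Y(G)$, with $\operatorname{Var}(Y)>0$. Write

$$
Y(g)=m(g)+R(g),\qquad m(g)=E(Y\mid G=g),\qquad \sigma^2(g)=\operatorname{Var}(Y\mid G=g).
$$

The random function $R$ contains all effects of the environment.

Unless stated otherwise, the $2d$ alleles are independent, with frequency $p_j=1-q_j\in(0,1)$ at locus $j$. Let $z_j,z_j'$ be the two standardized alleles there. The additive and dominance codes

$$
x_j=\frac{z_j+z_j'}{\sqrt2}=\frac{g_j-2p_j}{\sqrt{2p_jq_j}},\qquad u_j=z_jz_j'
$$

are functions of $g_j$. Put $x_S=\prod_{j\in S}x_j$, and define $u_S$ likewise.

A *counterfactual relative* $G'$ copies an independently chosen random set of the alleles of $G$ and redraws the rest from the population. Let $\pi_j\in\{0,\frac12,1\}$ be the fraction copied at locus $j$. This includes the unrelated and the fraternal counterfactuals of Lei et al., under any model of recombination. If each allele is copied independently with probability $r$, we denote [1] by $\xi(r)$. Thus $\xi(0)$ is population heritability, and $\xi(1/2)$ is one-generation heritability for unlinked loci.

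Let $P_F$ be the genotype distribution in which, independently at each locus, the second allele is a copy of the first with probability $F$. For unlinked loci it describes an individual with inbreeding coefficient $F$. Define the *variance curve*

$$
v(t)=\operatorname{Var}_{F}\{Y(G)\},\qquad t=1+F. \tag*{[2]}
$$

This is a polynomial, so it is defined for all real $t$. Because every genotype has positive probability, $v$ is determined by the distribution of $(G,Y)$ in the outbred population. Inbred individuals are needed only to estimate it efficiently.

### 2.2 Point identification without dominance

Call a function of $g$ *dominance-free* if it is affine in each $g_j$ separately. Equivalently, every heterozygote lies midway between the corresponding homozygotes. Dominance-free potential outcomes have the form $\sum_SB_Sx_S$. The $2^d$ coefficients $B_S$ depend on the environment and may have any joint distribution.

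**Theorem 2.1.** *Suppose $R$ is almost surely dominance-free, and let $m$ be arbitrary. For every counterfactual relative,*

$$
\operatorname{Cov}\{Y(G),Y(G')\}=\operatorname{Cov}\{m(G),m(G')\}+E\{W(G)\sigma^2(G)\}, \tag*{[3]}
$$

*where $W(g)=E\prod_j\{1-(1-\pi_j)u_j(g)\}$. Hence $\xi$ is identified. If $m$ is also dominance-free, then $v$ has nonnegative coefficients and*

$$
\xi(r)=1-\frac{v(r)}{v(1)},\qquad 0\le r\le1. \tag*{[4]}
$$

Equation [4] evaluates the phenotypic variance at $F=-1/2$ for the fraternal counterfactual and at $F=-1$ for the unrelated one. These values need not correspond to any population, and the weights $W$ can be negative. Proofs are given in the Appendix.

The next result shows that the assumption on $R$ cannot be relaxed within the usual hierarchy of genetic models. An *architecture* $\mathcal A$ is a nonempty set of monomials $\prod_jg_j^{e_j}$, with $e_j\le2$, that contains every divisor of each of its members. The corresponding model requires $R\in\operatorname{span}\mathcal A$ almost surely and leaves $m$ arbitrary.

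**Theorem 2.2.** *Let $G,G'$ be independent draws from any distribution with full support on $\{0,1,2\}^d$. Then $\xi$ is identified in the model with architecture $\mathcal A$ if and only if*

1. *no $g_j^2$ belongs to $\mathcal A$, and*
2. *$E\prod_{j\in S}G_j=\prod_{j\in S}EG_j$ whenever $\prod_{j\in S}g_j\in\mathcal A$.*

There are thus exactly two obstructions: environment-dependent dominance, and environment-dependent epistasis among loci in linkage disequilibrium. Additive gene-environment interaction is compatible with any linkage disequilibrium that preserves full support.

### 2.3 Sharp bounds for polygenic traits

Exact absence of dominance is a strong assumption. Dominance variance is small for many human traits (Hivert et al., 2021), but tiny dominance effects can add up to substantial inbreeding depression, which can depend on the environment (Armbruster and Reed, 2005). We now allow for this.

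A model has *order* at most $K$ if $Y(\cdot)$ is almost surely a sum of functions of at most $K$ loci each. Its *dominance variance* $D(F)$ is the squared $L^2(P_F)$ distance from $Y(\cdot)$ to the dominance-free functions, averaged over environments. Fix $\bar F\in(0,1)$. A sequence of models is *regular* if its orders are bounded and $\sup_{0\le F\le\bar F}D(F)\to0$. The bound on the order need not be known, and the number of loci and the allele frequencies may vary freely.

For example, consider $Y(g)=A+\sum_jB_jx_j+I\,d^{-1}\sum_ju_j$, where $I$ is an environment-dependent inbreeding effect. These models are regular as $d\to\infty$ if $EI^2$ is bounded and the allele frequencies stay away from 0 and 1. They need not satisfy [4], even in the limit.

**Theorem 2.3.** *Suppose the variance curves of a regular sequence converge on $[1,1+\bar F]$ to a function $v$ with $v(1)>0$.*

*(a) The limit $v$ is a polynomial, and every subsequential limit of $\xi(\cdot)$ has the form*

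$$
\xi(r)=1-\frac{\sum_kr^ks_k(1)}{v(1)},\qquad\text{where}\quad v(t)=\sum_kt^ks_k(t) \tag*{[5]}
$$

*and the $s_k$ are finitely many polynomials that are nonnegative on $\mathbb R$.*

*(b) Every representation [5] arises from a regular sequence. For a given $v$, these sequences can be chosen to have the same distribution of $(G,Y)$ for each $d$.*

*(c) Suppose $v>0$ on $[0,\infty)$, and write $v(t)=c\prod_{l=1}^{\nu}(t+c_l^2)$ with $\operatorname{Re}c_l>0$. Let $\theta=\sum_l\arg(c_l+i)$, using principal arguments. If $\theta\le\pi/2$, the largest possible limit of $\xi(0)$ is*

$$
\sin^2\theta .
$$

*(d) If $v(1+F)=v(1)(1+\beta F)$, then $\xi(r)\to(1-r)\beta$ for all $r\in[0,1]$.*

Parts (a) and (b) give the sharp identified set based on $v$. Its endpoints are semidefinite programs whose size depends only on the degree of $v$. Part (d) gives an observable condition for point identification. A linear variance curve rules out the interactions that would invalidate [4], and its relative slope is the counterfactual heritability.

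**Example 2.1.** Let $v(1+F)=1+\beta F+\beta'F^2$ with $\beta\le1$. In [5], $s_0$ can be any nonnegative quadratic that has constant term $v(0)$ and whose other coefficients do not exceed those of $v$. Since $\beta'\le v(0)$, the identified set for $\xi(0)$ is

$$
\left\{\xi\in[0,1]:\ \left|\sqrt{1-\xi}-\sqrt{1-\beta+\beta'}\right|\le\sqrt{\beta'}\right\}.
$$

The curvature of $v$ therefore measures how far [4] can be wrong.

Neither part of regularity can be dropped. Take $p_j=1/2$, let the $\varepsilon_j$ be independent standard normal variables, and put

$$
\hat t(g)=d^{-1}\sum_jx_j^2=1+d^{-1}\sum_ju_j\in[0,2]. \tag*{[6]}
$$

The model $d^{-1/2}\sum_j\varepsilon_ju_j$ has order one and $\xi(0)=1$. The model $\varepsilon_0(1-\hat t/2)^{1/2}+(2d)^{-1/2}\sum_j\varepsilon_jx_j$ has vanishing dominance variance and $\xi(0)\to1/2$. In both, $Y$ is standard normal and independent of $G$.

### 2.4 The joint distribution in the infinitesimal model

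Heritability depends on the scale of measurement, so it is useful to identify more than a covariance. Consider models

$$
Y(g)=\phi\Big(A_d+\sum_{j=1}^dB_{dj}x_j\Big), \tag*{[7]}
$$

where $\phi:\mathbb R\to\mathbb R$ is unknown, continuous and strictly increasing. The nonlinearity of $\phi$ can create inbreeding depression and epistasis of every order.

**Theorem 2.4.** *Suppose that, as $d\to\infty$, $\max_j|B_{dj}|/\sqrt{p_jq_j}\to0$ in probability and $(A_d,\sum_jB_{dj}^2)\to(A,V)$ in distribution, where $V>0$ and $EV^{-1/2}<\infty$. Then the limiting distributions of $Y$ under $P_F$, $0\le F\le\bar F$, determine $\phi$ up to an affine change of its argument. They also determine the limiting joint distribution of $(Y(G),Y(G'))$ for every relatedness $r$.*

The dependence between $A$ and $V$ is unrestricted. As an application, suppose a disease is defined by a measured trait exceeding a threshold. The theorem identifies the probability that an affected individual would have been unaffected with a redrawn genotype.

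### 2.5 Estimation from inbred individuals

Outbred samples carry little information when $d$ is large. With $p_j=1/2$, the additive models $\varepsilon_0$ and $(\varepsilon_0+d^{-1/2}\sum_j\varepsilon_jx_j)/\sqrt2$ have $\xi(0)=0$ and $1/2$. By [11] below, their Kullback-Leibler divergence is at most $1/(4d)$ per individual, so the sample size must be at least of order $d$.

Inbreeding removes this dependence. Fix $M>3$. Let $\mathcal M$ contain all models with dominance-free $Y(\cdot)$, for any $d$ and any allele frequencies, such that $v(1)\ge1$ and $E_F(Y-EY)^4\le M$ for $0\le F\le1$. We observe $(F_i,G_i,Y_i)$ for $2n$ independent individuals. Half are outbred, and half have $F_i$ uniform on $[0,\bar F]$.

**Theorem 2.5.** *Fix $0\le r<1$. Let $a=1/2$, $b=(1+\bar F)/2$, $Q(z)=(z-a)(z-b)(1-az)(1-bz)$, and*

$$
\alpha=\int_{-1}^{r/2}Q(z)^{-1/2}dz\Big/\int_{-1}^{a}Q(z)^{-1/2}dz\in(0,1).
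$$

*As $n\to\infty$,*

$$
\inf_{\hat\xi}\sup_{\mathcal M}E|\hat\xi-\xi(r)|\asymp n^{-\alpha/2}(\log n)^{-(1-\alpha)/2},
$$

*with constants depending only on $r,\bar F,M$. The rate is attained by an explicit estimator that uses only the pairs $(F_i,Y_i)$. The lower bound holds for any prespecified inbreeding levels in $[0,\bar F]$.*

The exponent $\alpha$ is the harmonic measure of $[a,b]$ in the unit disc, seen from $r/2$. Such exponents are familiar in analytic continuation (Trefethen, 2020), and related methods give the rates for population recovery (Polyanskiy et al., 2017). For $\bar F=1/16$, the level of first-cousin offspring, $\alpha$ is about 0.15 at $r=0$ and 0.26 at $r=1/2$. These slow rates are the price of unlimited epistasis. If the order is at most a known $K$, then $v$ has degree at most $K$, and polynomial regression attains $n^{-1/2}$ uniformly in $d$.

## 3 Connection with classical notions and designs

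### 3.1 Comparison with broad-sense heritability

For dominance-free potential outcomes $\sum_SB_Sx_S$,

$$
\xi(0)-H^2=\sum_{S\ne\emptyset}\operatorname{Var}(B_S)\big/\operatorname{Var}(Y).
$$

Theorem 2.1 therefore identifies the total interaction of the genome with all environmental factors. For an additive trait, Wright's formula predicts that the phenotypic variance grows by the factor $1+H^2F$ if the environmental variance stays fixed. The actual factor is $1+\xi(0)F$, and the excess slope is the interaction share.

**Example 3.1.** Row (3) of Tables 2 and 3 in Lei et al. (2026) has $Y(g)=g_1E_2+E_1$ with $p_1=1/2$. The unobserved factors are independent, with $\operatorname{Var}(E_1)=1/2$, $E(E_2)=1$ and $\operatorname{Var}(E_2)=1/4$. The observable variance curve is $v(t)=3/4+5t/8$, and $H^2=4/11$.

| Counterfactual | Bounds of Lei et al. | Value identified by [4] |
|---|---|---|
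| Unrelated | $[0.39,\ 1]$ | $5/11\approx0.45$ |
| Fraternal | $[0.20,\ 0.82]$ | $5/22\approx0.23$ |

The last column agrees with the true values that they computed from the structural equation.

### 3.2 Heritability of one generation

Suppose the last $k$ generations of meiosis are rerun in an outbred pedigree with unlinked loci. The resulting relative has $r=2^{-k}$, so [4] gives the $k$-generation heritability $1-v(2^{-k})/v(1)$. This increases to $\xi(0)$, which supports the suggestion of Lei et al. that population heritability is an infinite-generation quantity.

One-generation heritability also remains identified when the family background affects the level of the trait. Let $X$ denote the parental genotypes, with any distribution.

**Proposition 3.1.** *Let $Y(g)=U+f(g)$ with square-integrable terms. Suppose the random function $f$ is dominance-free and independent of $X$, while $U$ may depend arbitrarily on $(X,f)$. Given $(X,U,f)$, let $G,G'$ be independent Mendelian offspring of $X$ at unlinked loci. Suppose the family type $x^*$, in which both parents are heterozygous at every locus, has positive probability. Then*

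$$
\xi\operatorname{Var}(Y)=E\big[\Psi(G)-\Psi\{E(G\mid X)\}\big],
$$

*where $\Psi$ is the polynomial of degree at most two in each coordinate that interpolates $g\mapsto E(Y^2\mid G=g,X=x^*)$.*

The term $U$ accommodates genetic nurture and population stratification. This is an identification statement only, since $x^*$ is rare when $d$ is large.

### 3.3 Comparison with plant breeding experiments

If all $p_j=1/2$, then $P_{-1}$ is the point mass at the $F_1$ hybrid. For unlinked loci, [3] reduces to the classical comparison of $F_1$ and $F_2$ variances (Mather, 1949). Under the assumption of Theorem 2.1, that comparison measures $\xi(0)$ rather than $H^2$. For other allele frequencies no real genotype plays the role of the hybrid, and the signed weights $W$ replace it.

Clones allow arbitrary heterosis in $m$. Half the squared difference of two clones in independent environments has mean $E_F\sigma^2(G)$, which is the variance curve of $R$. By [3], its value at $F=-1$ is $\{1-\xi(0)\}\operatorname{Var}(Y)$.

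## 4 Discussion

Interaction with an unobserved environment can be measured under restrictions on the genetic architecture alone. Theorem 2.2 gives the exact restrictions needed within hierarchical models. Theorem 2.3 shows what remains when dominance variance is merely negligible.

The same approach identifies the counterfactual genetic correlation that Lei et al. proposed for future study. If two jointly observed traits $Y$ and $Z$ satisfy the assumption of Theorem 2.1, so do $Y+Z$ and $Y-Z$. Applying [3] to both gives $\operatorname{Cov}\{Y(G)-Y(G'),Z(G)-Z(G')\}$.

There are limits to these results. The assumptions concern each environment separately, and the counterexamples in Section 2.3 show that data cannot verify them completely. Estimation also requires inbreeding to be independent of the environment. Breeders can arrange this by randomization, whereas human consanguinity has social correlates. Finally, the bounds in Example 2.1 involve the square root of the curvature, so narrow bounds will need a wide range of inbreeding levels. We have not analyzed data, and optimal estimation with epistasis between linked loci remains open.

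## A Proofs

### A.1 Proofs of point identification

At one locus, $P_F$ has density $1+Fu_j$ with respect to $P_0$. Directly from its definition,

$$
E_0(1+Fu_j)=1,\qquad E_0\{(1+Fu_j)x_j\}=0,\qquad E_0\{(1+Fu_j)x_j^2\}=1+F. \tag*{[8]}
$$

These identities are affine in $F$, so they hold for all real $F$.

**Proof of Theorem 2.1.** Write $R=\sum_SB_Sx_S$. Given the set of copied alleles, the pairs $(G_j,G_j')$ are independent across loci. Both additive codes have conditional mean zero, and their product has conditional mean $\pi_j$. Hence

$$
E\{R(G)R(G')\}=\sum_SE(B_S^2)\,E\prod_{j\in S}\pi_j. \tag*{[9]}
$$

On the other hand, $\sigma^2=\sum_{S,T}E(B_SB_T)x_Sx_T$. By [8], for any real $F_1,\dots,F_d$,

$$
E_0\Big\{\sigma^2(G)\prod_j(1+F_ju_j)\Big\}=\sum_SE(B_S^2)\prod_{j\in S}(1+F_j).
$$

Set $F_j=\pi_j-1$ and average over $\pi$. The right side becomes [9]. Since $R(G)$ and $R(G')$ have mean zero given $(G,G')$, this proves [3].

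If $m$ is dominance-free, expand $Y(\cdot)-EY=\sum_SB_Sx_S$ instead. Then $E_FY=EY$, and [8] gives $v(t)=\sum_SE(B_S^2)t^{|S|}$. The calculation in [9] shows that the counterfactual covariance is $v(r)$. ∎

**Proof of Theorem 2.2.** Suppose both conditions hold, and let $\mu=EG$. Every $f\in\operatorname{span}\mathcal A$ satisfies $Ef(G)=f(\mu)$. Conditioning on $R$ therefore gives $\operatorname{Cov}\{Y(G),Y(G')\}=E\{R(\mu)^2\}$. The polynomial $g\mapsto E\{R(g)^2\}$ has degree at most two in each coordinate and equals $\sigma^2$ on $\{0,1,2\}^d$. Interpolation identifies its value at $\mu$.

Suppose one condition fails. Then there are $f_1,f_2\in\mathcal A$ with $f_1f_2\in\mathcal A$ and $\operatorname{Cov}\{f_1(G),f_2(G)\}\ne0$. If condition 1 fails, take $f_1=f_2=g_j$. Otherwise take a minimal set $S$ violating condition 2, and split its monomial into one variable and the rest. Consider

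$$
\Sigma_\epsilon(g,g')=\sum_{f\in\mathcal A}f(g)f(g')+\epsilon\{f_1(g)-f_1(g')\}\{f_2(g)-f_2(g')\}.
$$

Since $1,f_1,f_2,f_1f_2\in\mathcal A$, this kernel is represented by a symmetric matrix indexed by $\mathcal A$. The matrix is positive definite for small $|\epsilon|$. Thus $\Sigma_\epsilon$ is the covariance of a centered Gaussian element $Y(\cdot)$ of $\operatorname{span}\mathcal A$.

The diagonal $\Sigma_\epsilon(g,g)$ does not depend on $\epsilon$, so neither does the distribution of $(G,Y)$. However, the counterfactual covariance $E\Sigma_\epsilon(G,G')$ changes by $2\epsilon\operatorname{Cov}\{f_1(G),f_2(G)\}$. ∎

**Proof of Proposition 3.1.** Let $\mu_X=E(G\mid X)$. The loci are independent given $X$, so every dominance-free $\ell$ satisfies $E\{\ell(G)\mid X\}=\ell(\mu_X)$. Define the polynomial $\Psi_X(g)=E\{Y(g)^2\mid X\}$. Then

$$
\xi\operatorname{Var}(Y)=E\operatorname{Var}\{Y(G)\mid X,U,f\}=E\{\Psi_X(G)-\Psi_X(\mu_X)\}.
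$$

We have $\Psi_X(g)=E(U^2\mid X)+2E\{Uf(g)\mid X\}+E\{f(g)^2\}$. Hence $\Psi_X-\Psi_{x^*}$ is dominance-free and contributes zero to the last expectation. Finally, $\Psi_{x^*}=\Psi$ is identified because the family type $x^*$ produces all $3^d$ genotypes. ∎

### A.2 Proof of the sharp bounds

**Lemma A.1.** *Let $f$ have order at most $K$. Expand it in the basis $x_Su_T$, $S\cap T=\emptyset$, and obtain $f^F$ by replacing every $u_j$ by $F$. Put $\kappa=\{2\bar F/(1+\bar F)\}^{1/2}<1$. For $0\le F\le\bar F$,*

$$
E_F(f-f^F)^2\le\Big(\frac{1+\kappa}{1-\kappa}\Big)^K\min_{\ell\text{ dominance-free}}E_F(f-\ell)^2.
$$

*Proof.* Let $\gamma=Ez_j^3$. Since $z_j$ takes two values, $Ez_j^4=1+\gamma^2$. It follows that

$$
E_Fu_j=F,\qquad \operatorname{Var}_F(u_j)=1-F^2+F\gamma^2,\qquad \operatorname{Cov}_F(x_j,u_j)=\sqrt2F\gamma .
$$

The squared correlation of $x_j$ and $u_j$ is thus at most $2F/(1+F)\le\kappa^2$.

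Let $\tilde x_j,\tilde u_j$ be the two codes standardized under $P_F$. The Gram matrix of the products $\tilde x_S\tilde u_T$ with $|S|+|T|\le K$ is block diagonal, with blocks indexed by $S\cup T$. Each block is a tensor product of $2\times2$ correlation matrices. All eigenvalues therefore lie in $[(1-\kappa)^K,(1+\kappa)^K]$.

In this basis, the map $f\mapsto f-f^F$ deletes the terms with $T=\emptyset$. Its squared norm is at most $\{(1+\kappa)/(1-\kappa)\}^K$, and it annihilates dominance-free functions. The minimizing $\ell$ has order at most $K$, because the $x_S$ are orthogonal and those with $|S|>K$ are orthogonal to $f$. Apply the map to $f-\ell$. ∎

**Proof of Theorem 2.3.** (a) For each model, write $Y^F=\sum_SC_S(F)x_S$, where the $C_S$ are random polynomials of degree at most $K$. Define

$$
\tilde s_0(t)=\operatorname{Var}C_\emptyset(t-1),\qquad \tilde s_k(t)=\sum_{|S|=k}E\{C_S(t-1)^2\}\quad(1\le k\le K).
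$$

These polynomials are nonnegative on $\mathbb R$ and have degree at most $2K$. By [8], $\operatorname{Var}_F(Y^F)=\sum_kt^k\tilde s_k(t)$ at $t=1+F$.

Lemma A.1 gives $E_F(Y-Y^F)^2\to0$, so this sum converges to $v$ on $[1,1+\bar F]$. Each $\tilde s_k$ is then bounded along the sequence at each point of the interval. By interpolation its coefficients are bounded. Every subsequence thus has a further subsequence on which $\tilde s_k\to s_k$ for all $k$, with $s_k\ge0$ and $v=\sum_kt^ks_k$.

By [9], the counterfactual covariance of $Y^0$ is $\sum_kr^k\tilde s_k(1)$. Since $E_0(Y-Y^0)^2\to0$, that of $Y$ has the same limit, uniformly in $r$. This proves [5].

(b) Write each nonnegative polynomial as $s_k=\ell_{k1}^2+\ell_{k2}^2$. Take $p_j=1/2$ and independent standard normal coefficients, and put

$$
Z_{kl}(g)=d^{-k/2}\sum_{j_1,\dots,j_k}\varepsilon^{(kl)}_{j_1\dots j_k}x_{j_1}\cdots x_{j_k},\qquad Y(g)=\sum_{k,l}\ell_{kl}(\hat t)Z_{kl}(g),
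$$

with $\hat t$ as in [6]. The order is bounded in $d$. Since $E\{Z_{kl}(g)^2\}=\hat t^{\,k}$, the conditional distribution of $Y$ is exactly $N\{0,v(\hat t)\}$, whichever representation was chosen.

Obtain $Z_{kl}'$ by deleting the terms with a repeated index. These terms have total variance $O(1/d)$ uniformly in $g$, because $x_j^2\le2$. Also $E_F(\hat t-1-F)^2\le1/d$. Therefore, uniformly in $F$,

$$
E_F\Big\{Y-\sum_{k,l}\ell_{kl}(1+F)Z_{kl}'\Big\}^2=O(1/d).
$$

The approximating sum is dominance-free, so the sequence is regular. Its variance curve $E_Fv(\hat t)$ converges to $v(1+F)$. Applying [9] to the approximating sum at $F=0$ shows that the counterfactual covariance converges to $\sum_kr^ks_k(1)$.

(c) The extremal representation is the interlacing one of Karlin and Shapley (1953), and its optimality follows from a Chebyshev-type alternation argument. The $c_l$ are closed under conjugation, so there are real polynomials $L_0,L_1$ with

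$$
\sqrt c\prod_l(c_l+iy)=L_0(y^2)+iyL_1(y^2).
$$

Taking squared moduli gives $v=L_0^2+tL_1^2$. With $\theta(y)=\sum_l\arg(c_l+iy)$, we have $L_0(y^2)^2=v(y^2)\cos^2\theta(y)$. This representation attains $\sin^2\theta$.

It remains to show that $s_0(1)\ge L_0(1)^2$ in every representation. Note that $0\le s_0\le v$ on $[0,\infty)$ and $s_0(0)=v(0)=L_0(0)^2$. The claim is immediate if $\nu=0$ or $\theta=\pi/2$. Otherwise, consider the polynomial $\Gamma=(s_0-L_0^2)/t$, whose degree is at most $\nu-1$.

The phase $\theta(y)$ increases strictly from 0 to $\nu\pi/2$ on $[0,\infty)$. Hence there are points $1=t_0<t_1<\dots<t_{\nu-1}$ with $\theta(\sqrt{t_k})=k\pi/2$ for $k\ge1$. At these points $L_0^2$ equals 0 for odd $k$ and $v$ for even $k$. Thus

$$
(-1)^k\Gamma(t_k)\le0,\qquad 1\le k\le\nu-1.
$$

As $t\to\infty$, $L_0^2/v\to\cos^2(\nu\pi/2)$. The coefficient $\Gamma_*$ of $t^{\nu-1}$ in $\Gamma$ therefore satisfies $(-1)^\nu\Gamma_*\le0$. But Lagrange interpolation gives

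$$
(-1)^\nu\Gamma_*=-\sum_{k=0}^{\nu-1}\frac{(-1)^k\Gamma(t_k)}{\prod_{l\ne k}|t_k-t_l|}.
$$

If $\Gamma(1)<0$, the right side is positive, a contradiction.

(d) Every nonzero $s_k$ has even degree and a positive leading coefficient, so leading terms in [5] cannot cancel. If $v$ is affine, then $s_0$ and $s_1$ are constants and all other $s_k$ vanish. The representation is unique, and the subsequence argument in (a) gives convergence. ∎

### A.3 Proof for the infinitesimal model

**Proof of Theorem 2.4.** Given the coefficients, the summands in [7] are independent, centered and bounded by $\sqrt2\max_j|B_{dj}|/\sqrt{p_jq_j}$. By the Lindeberg central limit theorem, applied conditionally, the limit of $Y$ under $P_{t-1}$ is $Y_t=\phi(A+\sqrt{tV}Z)$. Similarly, the counterfactual pair converges to

$$
\big(\phi(A+\sqrt VZ),\ \phi(A+\sqrt VZ')\big),
$$

where $Z,Z'$ are jointly standard normal with correlation $r$ and independent of $(A,V)$.

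The range of $\phi$ is the interior of the support of $Y_1$. For $y_1<y_2$ in this range,

$$
P(y_1<Y_t\le y_2)=E\int_{\phi^{-1}(y_1)}^{\phi^{-1}(y_2)}\frac{e^{-(s-A)^2/(2tV)}}{\sqrt{2\pi tV}}\,ds.
$$

For $\operatorname{Re}t>0$, the integrand has modulus at most $(2\pi|t|V)^{-1/2}$. The right side is thus analytic there, and its values on $[1,1+\bar F]$ determine it for all $t>0$. By dominated convergence,

$$
\lim_{t\to\infty}\sqrt{2\pi t}\,P(y_1<Y_t\le y_2)=\{\phi^{-1}(y_2)-\phi^{-1}(y_1)\}\,EV^{-1/2}.
$$

This determines $\phi^{-1}$ up to an increasing affine map. Such a map can be absorbed into $(A,V)$ without changing the counterfactual pair.

With $\phi$ fixed, we know $Ee^{is\phi^{-1}(Y_t)}=Ee^{isA-s^2tV/2}$ for all real $s$ and all $t>0$. Hence we know $Ee^{isA-\lambda V}$ for $s\neq0$ and $\lambda>0$, and for $s=0$ by continuity. This Fourier-Laplace transform determines the distribution of $(A,V)$. ∎

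### A.4 Proof of the minimax rate

**Proof of Theorem 2.5.** Put $z_0=r/2$ and $f(z)=v(2z)=\sum_kf_kz^k$. By Theorem 2.1,

$$
f_k\ge0,\qquad \sum_kf_k=v(2)\le\sqrt M,\qquad \xi(r)=1-f(z_0)/f(a).
$$

Constants below depend only on $r,\bar F,M$.

*Step 1: an auxiliary function.* On $\{|z|<1/b\}\setminus[a,b]$, take the branch of $\sqrt Q$ that is positive at 1. It equals $z|z-a||z-b|$ on the unit circle and is negative on $[-1,a)$. Its boundary values above and below $[a,b]$ are $\pm i|Q|^{1/2}$. Define

$$
\Phi(z)=\exp\Big(\lambda\int_a^z\frac{d\zeta}{\sqrt{Q(\zeta)}}\Big),\qquad \frac1\lambda=\frac1{2\pi}\int_0^{2\pi}\frac{d\omega}{|e^{i\omega}-a||e^{i\omega}-b|}.
$$

The exponent has period $2\pi i$ around the slit, so $\Phi$ is single-valued. Its boundary values on the slit are $e^{\mp i\vartheta(x)}$, where $\vartheta(x)=\lambda\int_a^x|Q|^{-1/2}$. On the unit circle,

$$
\Phi(e^{i\omega})=\rho e^{i\psi(\omega)},\qquad \rho=\Phi(-1)>1,\qquad \psi'(\omega)=\frac{\lambda}{|e^{i\omega}-a||e^{i\omega}-b|}.
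$$

By the definition of $\alpha$, $\Phi(z_0)=\rho^{1-\alpha}$. Differentiation gives

$$
\psi''=-\psi'\sin\omega\,\big(a|e^{i\omega}-a|^{-2}+b|e^{i\omega}-b|^{-2}\big),
$$

so $|\psi''|\ge c|\sin\omega|$ for some $c>0$.

Let $N$ be the largest integer with $\sqrt N\rho^N\le\sqrt n$. Then $N\asymp\log n$ and

$$
n^{-1/2}\rho^{N(1-\alpha)}\asymp N^{-1/2}\rho^{-N\alpha}\asymp n^{-\alpha/2}(\log n)^{-(1-\alpha)/2}. \tag*{[10]}
$$

*Step 2: upper bound.* Apply Cauchy's formula on the slit unit disc to $f(z)(1-z^2)\Phi(z)^{-N}$. It gives

$$
f(z_0)=\int_a^bw(x)f(x)\,dx+\rho^{-N\alpha}\sum_kf_k\int_0^{2\pi}e^{i\{k\omega-N\psi(\omega)\}}\chi(\omega)\,d\omega,
$$

where

$$
w(x)=\frac{\rho^{N(1-\alpha)}(1-x^2)\sin\{N\vartheta(x)\}}{\pi(1-z_0^2)(x-z_0)},\qquad \chi(\omega)=\frac{e^{i\omega}(1-e^{2i\omega})}{2\pi(1-z_0^2)(e^{i\omega}-z_0)}.
$$

Here $|\chi|\le C|\sin\omega|$ and $|\chi'|\le C$.

We use van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2). If a smooth real phase $\varphi$ satisfies $|\varphi''|\ge\Lambda$ on an interval, then over that interval

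$$
\Big|\int e^{i\varphi}\chi\Big|\le C\Lambda^{-1/2}\Big(\sup|\chi|+\int|\chi'|\Big).
$$

The set where $2^{-l-1}<|\sin\omega|\le2^{-l}$ consists of at most four intervals of length $O(2^{-l})$. It contributes $O(N^{-1/2}2^{-l/2})$, uniformly in $k$. Summing over $l\ge0$ and then over $k$,

$$
\Big|f(z_0)-\int_a^bwf\Big|\le CN^{-1/2}\rho^{-N\alpha}.
$$

Let $\hat\mu$ and $\hat v_1$ be the mean and variance of the outbred sample. From the inbred sample form

$$
\hat v_r=\frac{b-a}{n}\sum_iw\Big(\frac{1+F_i}2\Big)(Y_i-\hat\mu)^2,\qquad \hat\xi=1-\frac{\hat v_r}{\max(\hat v_1,1)}.
$$

With $EY$ in place of $\hat\mu$, the estimator $\hat v_r$ has mean $\int wf$ and standard deviation at most $C\|w\|_\infty n^{-1/2}$. Replacing $EY$ by $\hat\mu$ changes it by at most the same order in $L^1$. Also $E|\hat v_1-v(1)|\le Cn^{-1/2}$. Since $0\le v(r)\le v(1)$ and $v(1)\ge1$,

$$
|\hat\xi-\xi(r)|\le|\hat v_r-v(r)|+|\hat v_1-v(1)|.
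$$

The upper bound follows from $\|w\|_\infty\le C\rho^{N(1-\alpha)}$ and [10].

*Step 3: lower bound.* The function $T_N=(\Phi^N+\Phi^{-N})/2$ has the same boundary value $\cos N\vartheta$ on both sides of the slit. By Morera's theorem it is analytic on $|z|<1/b$. Its Taylor coefficients $\tau_k$ are real. On the unit circle $|T_N|\le\rho^N$ and $|T_N'|\le CN\rho^N$. The Cauchy-Schwarz inequality and Parseval's identity give

$$
\sum_k|\tau_k|\le\Big\{\sum_k\Big(N+\frac{k^2}N\Big)\tau_k^2\Big\}^{1/2}\Big\{\sum_k\frac N{N^2+k^2}\Big\}^{1/2}\le C\sqrt N\rho^N\le C\sqrt n.
$$

Let $T=\sum_{k\le L}\tau_kz^k$, with $L$ so large that $|T-T_N|\le1$ on the closed unit disc. Then $|T|\le2$ on $[a,b]$, and $T(z_0)\ge\rho^{N(1-\alpha)}/2-1$.

Choose $\eta\in(0,1]$ with $3(1+\eta)^2\le M$. Put $\epsilon=c_0/\sqrt n$, where the constant $c_0$ is so small that $\epsilon\sum_k|\tau_k|\le\eta$ and $5c_0^2\le1/2$. Define

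$$
f^\pm(z)=1+\epsilon\sum_{k\le L}\max(\pm\tau_k,0)z^k,\qquad\text{so that}\quad f^+-f^-=\epsilon T.
$$

For $d\ge L$ and $p_j=1/2$, take independent standard normal $\varepsilon_S$ and set

$$
Y^\pm(g)=\sum_{k\le L}\Big\{2^{-k}f_k^\pm\Big/\binom dk\Big\}^{1/2}\sum_{|S|=k}\varepsilon_Sx_S .
$$

These models are dominance-free, with $v(2z)=f^\pm(z)$. If $G$ has $J$ homozygous loci, then $Y^\pm$ is conditionally centered normal with variance

$$
\sigma_\pm^2=\sum_kf_k^\pm\binom Jk\Big/\binom dk\in[1,1+\eta].
$$

Both models therefore belong to $\mathcal M$.

Under $P_F$, $J$ is binomial with success probability $(1+F)/2$. As $d\to\infty$, uniformly in $0\le F\le\bar F$,

$$
E_F(\sigma_+^2-\sigma_-^2)^2\to\epsilon^2\,T\Big(\frac{1+F}2\Big)^2\le4\epsilon^2 .
$$

The inequality $\log x\ge1-1/x$ implies

$$
\mathrm{KL}\{N(0,s)\,\|\,N(0,s')\}\le\frac{(s-s')^2}{2ss'}. \tag*{[11]}
$$

For large $d$, the divergence between the two complete samples is thus at most $5n\epsilon^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

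Finally, $f^-(z_0)\le f^-(a)$ and $1\le f^+(a)\le2$. For large $n$,

$$
\xi^-(r)-\xi^+(r)=\frac{\epsilon}{f^+(a)}\Big\{T(z_0)-\frac{f^-(z_0)}{f^-(a)}T(a)\Big\}\ge c\,n^{-1/2}\rho^{N(1-\alpha)}.
$$

By Le Cam's two-point argument, every estimator has absolute risk at least a quarter of this separation in one of the two models. Equation [10] completes the proof. ∎

## References

Armbruster, P. and D. H. Reed (2005). Inbreeding depression in benign and stressful environments. *Heredity* 95, 235–242.

Cockerham, C. C. (1954). An extension of the concept of partitioning hereditary variance for analysis of covariances among relatives when epistasis is present. *Genetics* 39, 859–882.

Cockerham, C. C. (1984). Additive by additive variance with inbreeding and linkage. *Genetics* 108, 487–500.

Gao, Z. and Q. Zhao (2024). Counterfactual explainability and analysis of variance. arXiv:2411.01625.

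Gillespie, J. H. and M. Turelli (1989). Genotype-environment interactions and the maintenance of polygenic variation. *Genetics* 121, 129–138.

Hermann, P. and H. Holzmann (2021). Bounded support in linear random coefficient models: Identification and variable selection. arXiv:2107.03245.

Hivert, V., J. Sidorenko, F. Rohart, et al. (2021). Estimation of non-additive genetic variance in human complex traits from a large sample of unrelated individuals. *American Journal of Human Genetics* 108, 786–798.

Karlin, S. and L. S. Shapley (1953). *Geometry of Moment Spaces*. Memoirs of the American Mathematical Society 12.

Kawakami, Y. and J. Tian (2026). Identification and bounding of joint expectation over potential outcomes. arXiv:2611.07536.

Kempthorne, O. (1954). The correlation between relatives in a random mating population. *Proceedings of the Royal Society B* 143, 103–113.

Lei, H., J. Shi, H. Cao, and Q. Zhao (2026). Heritability: a counterfactual perspective. arXiv:2605.24123.

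Mather, K. (1949). *Biometrical Genetics*. London: Methuen.

Polyanskiy, Y., A. T. Suresh, and Y. Wu (2017). Sample complexity of population recovery. In *Proceedings of the Conference on Learning Theory*.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Sulc, J., N. Mounier, F. Günther, et al. (2020). Quantification of the overall contribution of gene-environment interaction for obesity-related traits. *Nature Communications* 11, 1385.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60, 901–915.

Wang, H., F. Zhang, J. Zeng, et al. (2019). Genotype-by-environment interactions inferred from genetic effects on phenotypic variability in the UK Biobank. *Science Advances* 5, eaaw3538.

Wright, S. (1951). The genetical structure of populations. *Annals of Eugenics* 15, 323–354.
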